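# Goodness-of-fit testing after looking at the Lasso fit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized residual prediction test of Janková, Shah, Bühlmann and Samworth correlates Lasso residuals with a direction that is nearly orthogonal to the design. Its theory needs this direction to be independent of the responses. Yet the version used in their high-dimensional experiments builds the direction from variables selected on the same data. We ask how much the direction may depend on the fit.

For logistic, Poisson and linear regression, under design conditions met by broad classes of random matrices, it may depend on the fit arbitrarily. The statistic is asymptotically normal conditionally on the fitted coefficients, reported to exponentially fine precision. This holds throughout the original sparsity range $s\log p=o(\sqrt n)$, without sample splitting, randomization or selection consistency. The reason is that the Lasso is determined, with high probability, by $O(s)$ adaptively chosen coordinates of the score. In the linear model we also find the exact sparsity gained by orthogonalizing against the selected variables. With nearly duplicated covariates, the same step can drive the size of the test to one.

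## 1 Introduction

A regression model is usually checked after it has been inspected. An analyst sees which variables were selected and how large their effects are, and only then decides which interaction or nonlinearity to look for. For Gaussian least squares this is harmless, because the residuals are independent of the fit. The Lasso has no such property. It is computed from all $p$ coordinates of the score, and when $p\ge n$ these typically determine the responses.

Let $X\in\mathbb R^{n\times p}$ be a fixed design with rows $x_i$ and columns $X_j$. The responses $Y_i$ are independent, with densities $\exp\{y\eta_i-b(\eta_i)\}$ in the Bernoulli, Poisson or unit-variance Gaussian family. Write $\mu=b'$ and
$$\eta=X\beta_0+\gamma,$$
where $\beta_0$ has support $S_0$ and $s=\max(1,|S_0|)$. The model is correct when $\gamma=0$. The Lasso is
$$\hat\beta\in\arg\min_\beta\Big\{\frac1n\sum_{i=1}^n\big(b(x_i^T\beta)-Y_ix_i^T\beta\big)+\lambda\|\beta\|_1\Big\},$$
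with support $\hat S$. Put $D_\beta=\operatorname{diag}\{\mu'(X\beta)\}^{1/2}$. Janková et al. (2020), henceforth JSBS, test the model with
$$T=w^TD_{\beta_*}^{-1}\{Y-\mu(X\hat\beta)\}.\tag{1}$$
Here $\beta_*$ estimates $\beta_0$, and $w$ is a unit vector with $\|X^TD_{\beta_*}w\|_\infty\lesssim\sqrt{\log p}$. They prove that $T$ is asymptotically standard normal when $\beta_*$ and $w$ come from an independent auxiliary sample and $\|w\|_\infty s\log p\to0$.

In their Section 4.2, JSBS also make $w$ exactly orthogonal to the weighted columns in $\hat S$. They explain that this removes the leading bias when $\hat S\supseteq S_0$. It also makes $w$ a function of $Y$, so their theorem no longer applies. This raises our question: **how much may the direction depend on the fit that it is testing?**

Counting does not settle it. A union bound over the possible selected sets gives only $T=O_P(\sqrt{s\log p})$.

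### 1.1 Overview of our contributions

Our main result, Theorem 1, allows any dependence on the reported fit. The rule that chooses $w$ need not be continuous or approximate a population direction. Conditionally on the fit, $T$ has the same limit as it would for a direction fixed in advance, under both the null and local alternatives. Exponentially many directions can be tested together.

This justifies the modified test of JSBS. It also gives tests for groups of coefficients that need neither sample splitting nor sparse nodewise regressions.

The proof has two parts. Proposition 1 shows that someone who knew $\beta_0$ could compute the Lasso exactly after reading $O(s)$ coordinates of the score, each chosen using only those already read. Conditioning on what was read is therefore conditioning on $O(s)$ linear statistics. We then prove a central limit theorem under such conditioning.

For the linear model we give sharper results.

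- If $\hat S\supseteq S_0$, exact orthogonalization moves the sparsity threshold from $\sqrt n/\log p$ to $\sqrt{n/\log p}$, and no further (Theorem 2 and Proposition 2).
- A finite-sample bound holds for every $\lambda$, provided no column is close to the span of a few others (Theorem 3).
- Without that proviso, the modified test can have size tending to one while the original test remains valid (Proposition 2).

### 1.2 Related literature

**High dimensions.** Shah and Bühlmann (2018) calibrate functions of Gaussian Lasso residuals by simulation. Tan, Tang and Zhu (2026) study projected residual processes.

Selective inference accounts for the fit by changing the reference distribution. Lee et al. (2016) obtain truncated Gaussian laws, and Tian, Loftus and Taylor (2018) use truncated laws for diagnostics. Tian and Taylor (2018), Barber and Janson (2022) and Zhu and Barber (2023) go beyond Gaussian data by randomizing the fit. Zhao, Witten and Shojaie (2021) justify unadjusted inference under conditions that make $\hat S$ deterministic with high probability. We use the ordinary Lasso and normal critical values, and $\hat S$ may remain random in order $s$ coordinates.

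Directions estimated in-sample are usually controlled by assuming a second sparse regression, as in van de Geer et al. (2014), Belloni, Chernozhukov and Hansen (2014) and Theorem 2 of JSBS. Ma, Cai and Li (2021) split the sample instead, and ask for tools that avoid this. Guo et al. (2021) avoid it by a reweighting that removes the fit from the orthogonality constraints. Theorem 1 permits the fitted variance weights themselves.

Several of our tools have precedents. Proposition 1 combines the primal–dual witness of Wainwright (2009) with a contraction argument familiar from proximal gradient methods (Xiao and Zhang, 2013). We use Bartlett's (1938) formula for conditional characteristic functions. It is evaluated in dimension $o(\sqrt n)$, the range for Laplace expansions established by Katsevich (2024). Boundary terms in Stein's identity for Lasso selection appear in Mikkelsen and Hansen (2018).

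**Low dimensions.** Tukey's (1949) test for non-additivity uses a direction that depends on the fitted values. Milliken and Graybill (1970) extended it to general functions of the least squares fit. Theorem 1 is an analogue of their result for the Lasso. For discrete responses, McCullagh (1986) studied goodness-of-fit statistics conditionally on a low-dimensional sufficient statistic.

### 1.3 Organization and notation

Section 2 describes the tests, Section 3 gives the guarantees, and Section 4 gives counterexamples. Section 5 discusses limitations. Proofs are in Section 6 and Appendix A.

Let $\ell\ge\log\max(n,p)$; ordinarily one takes equality. Subscripting by a set selects coordinates or columns. We write $P_I$ for the projection onto the span of $X_I$, $P_I^\perp$ for the complementary projection, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The letters $c,C$ denote positive constants that depend only on the constants in the assumptions.

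## 2 Methodology: directions chosen from the fit

Let $\bar\beta$ denote the reported fit. It equals $\hat\beta$, up to an exponentially small rounding, specified in Section 3, that preserves the support and signs.

**Algorithm 1. Testing after inspecting the fit.**

**Input:** $(X,Y)$ and $\lambda,\lambda_{\rm sq}>0$.

1. **Estimation:** compute $\hat\beta$ and report $\bar\beta$.
2. **Inspection:** choose $f\in\mathbb R^n$, an estimate $\beta_*$ and a set $U\subseteq\{1,\dots,p\}$. The choice may use $X$, $\bar\beta$ and anything independent of $Y$.
3. **Orthogonalization:** compute
$$\beta_{\rm sq}\in\arg\min_\beta\big\{n^{-1/2}\|D_{\beta_*}(f-X\beta)\|_2+\lambda_{\rm sq}\|\beta_{U^c}\|_1\big\}.$$
Let $w$ be $D_{\beta_*}(f-X\beta_{\rm sq})$ scaled to unit length.
4. **Test statistic:** compute $T$ from (1).

**Output:** the p-value $1-\Phi(T)$.

Like JSBS, we assume that the residual in Step 3 is nonzero. The Karush–Kuhn–Tucker (KKT) conditions then give
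$$\|X^TD_{\beta_*}w\|_\infty\le\sqrt n\lambda_{\rm sq},\qquad X_U^TD_{\beta_*}w=0.\tag{2}$$

### 2.1 Goodness-of-fit testing

Suppose $f$ and $\beta_*$ are learned from an auxiliary sample. Then $U=\emptyset$ gives the *original test* of JSBS, and $U=\hat S$ gives their *modified test*.

One can also work with a single sample and take $\beta_*=\bar\beta$. Natural choices of $f$ include the squared linear predictor, the indicator of a decile of fitted risk, and the product of the two covariates with the largest fitted effects.

### 2.2 Group testing

To test $\beta_{0,G}=0$, run Algorithm 1 on the design $X_{-G}$ with $\beta_*=\bar\beta$, $U=\emptyset$ and $f=X_j$, for each $j\in G$. Apart from rounding, the resulting statistics $T_j$ are those of Algorithm 2 in JSBS.

## 3 Theoretical guarantees

Except in Theorem 3, we take $\lambda=A\sqrt{\ell/n}$ and $\lambda_{\rm sq}\asymp\lambda$. The constant $A$ is sufficiently large in terms of the constant $K$ below.

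**Condition 1.** The entries of $X$ and of $X\beta_0$ are bounded by $K$; the second bound is not needed for Gaussian responses. There is an integer $m$ with $m/s\to\infty$ such that
$$K^{-1}\|\xi\|_2^2\le\|X\xi\|_2^2/n\le K\|\xi\|_2^2\qquad\text{whenever }\|\xi\|_0\le m.$$

**Condition 2.** Whenever $\|\xi\|_0\le m$ and $\|\xi\|_\infty\le Q$,
$$\frac1n\sum_i(x_i^T\xi)^4\le K\|\xi\|_2^4,\qquad\frac1n\sum_i\sin^2(x_i^T\xi/2)\ge K^{-1}\min(1,\|\xi\|_2^2).\tag{3}$$
In addition, one of the following holds.

- **(L)** The responses are Bernoulli or Poisson, the entries of $X$ lie in $(\pi/Q)\mathbb Z$, and $1\le Q\le e^{3\sqrt n}$. We then set $[\beta]=\beta$.
- **(N)** $Q=e^{3\sqrt n}$. We then let $[\beta]$ round each nonzero coordinate away from zero to a multiple of $e^{-\sqrt n}$.

The reported fit is $\bar\beta=[\hat\beta]$.

The second inequality in (3) is a Cramér condition. Lemma 3 verifies the design inequalities, when $s\ell=o(\sqrt n)$, for independent sub-Gaussian rows with bounded entries. Case (N) covers rows whose one-dimensional marginals have uniformly bounded densities. Case (L) covers, for example, independent entries uniform on $\{-1,0,1\}$.

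Some rounding is necessary in case (N). If each column has distinct subset sums, a nonzero logistic fit determines $Y$ through the KKT conditions. The sign of $w$ could then be chosen to make $T\ge0$.

### 3.1 What the Lasso depends on

Define
$$B(\beta)=\frac1n\sum_i\{b(x_i^T\beta)-\mu(x_i^T\beta_0)x_i^T\beta\},\qquad L_g(\beta)=B(\beta)-g^T\beta+\lambda\|\beta\|_1 .$$
The Lasso minimizes $L_g$ at the score $g=X^T\{Y-\mu(X\beta_0)\}/n$. Let $\beta^I(g)$ minimize $L_g$ among vectors supported on $I$. It depends on $g$ only through $g_I$. Put
$$\Theta(C)=\{\beta:\|\beta-\beta_0\|_1\le Cs\lambda,\ \|X(\beta-\beta_0)\|_2^2\le Cs\ell\}.$$

**Proposition 1.** Assume Condition 1 and $s\lambda\to0$. There is a constant $C_0$ and, for large $n$, a Borel map from $g\in\mathbb R^p$ to sets $J=J(g)$ such that:

1. $S_0\subseteq J$ and $|J|\le C_0s$.
2. If $g'$ agrees with $g$ on $J(g)$, then $J(g')=J(g)$.
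3. If $\|g_J\|_\infty\le\lambda/4$, then $\beta^J(g)\in\Theta(C_0)$ and $|\nabla_kB(\beta^J(g))|\le\lambda/2$ for all $k\notin J$.
4. If $\|g\|_\infty\le\lambda/4$, then $\beta^J(g)$ is the unique minimizer of $L_g$.

Property 2 says that the event $\{J=I\}$ depends only on $g_I$. The selected set $\hat S$ lacks this property. The map $J$ uses $\beta_0$ and serves only in the analysis.

### 3.2 Size and power

Fix a constant $C_*$ and a sequence $\epsilon_n\to0$. Call $(\beta_*,w)$ *admissible* if
$$\beta_*\in\Theta(C_*),\quad\|w\|_2=1,\quad\|X^TD_{\beta_*}w\|_\infty\le C_*\sqrt\ell,\quad\|w\|_\infty s\ell\le\epsilon_n.$$
These are the properties used by JSBS for an independent direction. A *rule* is any map from $\bar\beta$ to a pair $(\beta_*,w)$. Information independent of $Y$ is handled by conditioning on it.

**Theorem 1.** Assume Conditions 1 and 2, $s\ell=o(\sqrt n)$ and $\|\gamma\|_2\le K$.

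(a) Put $\Delta=w^TD_{\beta_*}\gamma$. Uniformly over all rules,
$$\mathbb E\Big[\mathbf 1\{(\beta_*,w)\text{ is admissible}\}\ \sup_z\big|\mathbb P(T-\Delta\le z\mid\bar\beta)-\Phi(z)\big|\Big]\to0 .$$

(b) Let $\gamma=0$. Suppose a rule returns $M=M(\bar\beta)\le e^{Ks\ell}$ pairs, with statistics $T_1,\dots,T_M$. For every $\alpha\in(0,1)$ and $\delta>0$,
$$\limsup_n\ \mathbb P\big(|T_j|>z_{\alpha/(2M)}+\delta\text{ for some admissible pair }j\big)\le\alpha .$$

Thus the conditional power of the level-$\alpha$ test is $\Phi(\Delta-z_\alpha)+o_P(1)$. Part (b) allows, for instance, a search over all interactions among the selected variables.

**Corollary 1.** Under the conditions of Theorem 1, let $\gamma=0$ and let the auxiliary design satisfy Condition 1. For any residual prediction method such that $\|w\|_\infty s\ell\to0$ in probability, the modified statistic of JSBS converges in law to $N(0,1)$.

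**Corollary 2.** Let $\gamma=0$ and $\beta_{0,G}=0$, and let $X_{-G}$ satisfy the conditions of Theorem 1. Suppose $\max_{j\in G}\|w_j\|_\infty s\ell\to0$ in probability. Then each $T_j$ of Section 2.2 is asymptotically $N(0,1)$. For every $\delta>0$, rejecting when $\max_j|T_j|>z_{\alpha/(2|G|)}+\delta$ has asymptotic level at most $\alpha$.

Corollary 2 assumes no sparsity in the regressions of $X_G$ on $X_{-G}$.

### 3.3 Consequences for linear regression

In this subsection the responses are Gaussian and $\varepsilon=Y-\mathbb EY$. Condition 2, rounding and the bound on $\|w\|_\infty$ are not needed.

**Theorem 2.** Assume Condition 1, $\gamma=0$ and $s\lambda\to0$. On an extended probability space there are independent $\beta^\dagger$ and $\varepsilon^*\sim N(0,I_n)$ such that $\mathbb P(\beta^\dagger=\hat\beta)\to1$ and
$$\mathbb E\sup\big\{|w^T(\varepsilon-\varepsilon^*)|:\|X^Tw\|_\infty\le\sqrt n\lambda_{\rm sq}\big\}\le Cs\lambda_{\rm sq}.$$
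In particular, if $U=\hat S$ and $\mathbb P(S_0\subseteq\hat S)\to1$, then $T$ converges in law to $N(0,1)$.

The next result uses exact orthogonality in a different way. It needs no sparsity of $\beta_0$, no lower bound on $\lambda$ and no upper bound on sparse eigenvalues. Put
$$\rho_q^2=\min_{|S|<q,\ k\notin S}\|P_S^\perp X_k\|_2^2/n.$$

**Theorem 3.** Let $\mathbb EY$ and $\lambda>0$ be arbitrary. Suppose that $\max_k\|X_k\|_2^2\le n$, that $\rho_q>0$, and that the Lasso solution is unique for every $Y$. Let $w$ be a unit vector, measurable in $\hat\beta$, that satisfies (2) with $U=\hat S$. Then
$$\mathbb E\,d_{\rm TV}\big(\mathcal L(w^T\varepsilon\mid\hat\beta),N(0,1)\big)\le\mathbb P(|\hat S|\ge q)+\frac{q\lambda_{\rm sq}\sqrt{\pi\log(2p)}}{\rho_q^2}.$$

## 4 Counterexamples: linear regression

Each example below has a correctly specified Gaussian model, a bounded design, a deterministic $f$ and $\ell=\log n$.

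**Proposition 2.** There are sequences of problems with the following properties.

(a) *Nearly duplicated covariates.* Here $s=2$, both nonzero coefficients equal one, $\mathbb P(S_0\subseteq\hat S)\to1$, and $\mathbb P(\hat\beta\in\Theta(C))\to1$. The original statistic converges in law to $N(0,1)$, but the modified statistic tends to $+\infty$ in probability.

(b) *Strong signals.* Condition 1 holds, all nonzero coefficients equal one, and $\mathbb P(S_0\subseteq\hat S)\to1$. For any prescribed $\kappa>0$, we have $s\lambda_{\rm sq}\to\kappa$ and the modified statistic converges in law to $N(\kappa/\sqrt{8\pi},1)$.

(c) *The usual threshold.* The design is orthogonal and $s\sqrt n\lambda\lambda_{\rm sq}\to\kappa>0$. If the nonzero coefficients equal $\lambda/2$, both statistics converge in law to $N(\kappa/2,1)$. If they equal one, the original statistic converges in law to $N(\kappa,1)$.

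In (a) and (b), the bias that motivated exact orthogonalization vanishes, exactly as JSBS argue. The failure comes from the dependence of $w$ on the noise.

Part (a) shows that the Lasso error bounds, which suffice for the original test, do not suffice for the modified one. Part (b) shows that the sparsity range in Theorem 2 is sharp. Part (c) shows that the gain over the usual threshold requires both exact orthogonalization and some assumption on signal strength.

## 5 Discussion

Near-orthogonalization was introduced to remove bias. It also lets the analyst choose the test after seeing the fit. The fit depends on $O(s)$ linear statistics, and a nearly orthogonal direction has little in common with any such collection. The direction still may not depend on the residuals, so a learner trained on them needs its own sample.

Theorem 1 assumes more of the design than JSBS do. Proposition 2(a) shows that some extra assumption is needed, but we do not know whether the Cramér condition can be dropped for rules that use only $\hat S$. Our results also require a deterministic $\lambda$, so they do not cover cross-validation. Finally, Corollary 2 uses a Bonferroni threshold and does not establish validity of the wild bootstrap.

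## 6 Proofs

### 6.1 Proofs for Section 3.1

**Proof of Proposition 1.** Let $\mathcal N=\{\beta:\|\beta-\beta_0\|_1\le1\}$. By Condition 1, there are constants $0<c_-\le c_+$ with
$$c_-\|\xi\|_2^2\le\xi^T\nabla^2B(\beta)\xi\le c_+\|\xi\|_2^2\qquad(\beta\in\mathcal N,\ \|\xi\|_0\le m).$$
For $\beta,\beta'\in\mathcal N$ with $\|\beta-\beta'\|_0\le m$, and $|I|\le m$, the Cauchy–Schwarz inequality for the averaged Hessian gives
$$\|\nabla_IB(\beta)-\nabla_IB(\beta')\|_2\le c_+\|\beta-\beta'\|_2.\tag{4}$$

*Restricted fits.* Suppose $S_0\subseteq I$, $|I|\le m$ and $\|g_I\|_\infty\le\lambda/4$. Let $\beta_0+v\in\mathcal N$ be supported on $I$, with $L_g(\beta_0+v)\le L_g(\beta_0)$. Since $\nabla B(\beta_0)=0$,
$$\tfrac12c_-\|v\|_2^2+\tfrac34\lambda\|v_{S_0^c}\|_1\le\tfrac54\lambda\|v_{S_0}\|_1 .$$
Hence
$$\|v\|_2\le C\sqrt s\lambda,\qquad\|v\|_1\le Cs\lambda=o(1).\tag{5}$$
The sublevel set is convex, contains $\beta_0$ and misses the boundary of $\mathcal N$, so it lies inside $\mathcal N$. Thus $\beta^I(g)$ exists, is unique, and $\beta^I(g)-\beta_0$ obeys (5). It is continuous in $g_I$.

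*The construction.* Put $\theta_t=\frac12\{1-(t+2)^{-1}\}$ for $t\ge-1$. Start with $J_0=S_0$ and $\beta^{(-1)}=\beta_0$. At step $t\ge0$, stop if $\|g_{J_t}\|_\infty>\lambda/4$. Otherwise put $\beta^{(t)}=\beta^{J_t}(g)$ and
$$J_{t+1}=J_t\cup\{k:|\nabla_kB(\beta^{(t)})|>\theta_t\lambda\},$$
and stop if $J_{t+1}=J_t$. On stopping, output $J_t$. Each step uses only $g_{J_t}$, which gives property 2.

*Contraction.* Suppose step $u$ is reached with $|J_u|\le m$ and $\|g_{J_u}\|_\infty\le\lambda/4$. For $0\le t\le u$ put $E_t=L_g(\beta^{(t)})-L_g(\beta^{(u)})$. Because $\beta_0$ minimizes $B$,
$$E_0\le L_g(\beta_0)-L_g(\beta^{(u)})\le\tfrac54\lambda\|\beta^{(u)}-\beta_0\|_1\le Cs\lambda^2.$$

Fix $t<u$. Let $v=\beta^{(u)}-\beta^{(t)}$, and let $v'$ be $v$ with its coordinates outside $J_{t+1}$ set to zero. The function
$$\Psi(\xi)=\{\nabla B(\beta^{(t)})-g\}^T\xi+\lambda\|\beta^{(t)}+\xi\|_1-\lambda\|\beta^{(t)}\|_1$$
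is convex and is a sum over coordinates. For $k\in J_u\setminus J_{t+1}$ we have $\beta^{(t)}_k=0$ and $|\nabla_kB(\beta^{(t)})-g_k|\le3\lambda/4$, so coordinate $k$ contributes a nonnegative amount. With strong convexity this gives
$$\Psi(v')\le\Psi(v)\le-E_t-\tfrac12c_-\|v\|_2^2.$$

Put $\omega=c_-/(2c_+)$. The point $\beta^{(t)}+\omega v'$ is supported on $J_{t+1}$ and lies in $\mathcal N$ by (5). Therefore
$$E_{t+1}\le E_t+\omega\Psi(v')+\tfrac12c_+\omega^2\|v\|_2^2\le(1-\omega)E_t.$$
Strong convexity at $\beta^{(u)}$, or (5) when $u=0$, now yields
$$\|\beta^{(u)}-\beta^{(u-1)}\|_2^2\le C(1-\omega)^us\lambda^2.$$

*Counting.* If $k\in J_{u+1}\setminus J_u$, then $\nabla_kB$ changed by more than $(\theta_u-\theta_{u-1})\lambda\ge\lambda/\{2(u+2)^2\}$ between $\beta^{(u-1)}$ and $\beta^{(u)}$. By (4),
$$\min\{m,|J_{u+1}\setminus J_u|\}\le C(u+2)^4(1-\omega)^us.$$
The right side is summable in $u$, and $m/s\to\infty$. By induction, every $J_u$ has size at most $C_0s<m$, so the construction stops. This proves property 1.

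Property 3 follows from (5) and the stopping rule. If $\|g\|_\infty\le\lambda/4$, the KKT inequalities hold strictly outside $J$, so $\beta^J(g)$ is a global minimizer. Since $b$ is strictly convex, all minimizers share the same $X\beta$, and hence the same gradient. They are therefore supported on $J$, which gives uniqueness. ∎

### 6.2 Proofs for Section 3.2

From now on $g$ is the score. Put $\tau=0$ in case (L) and $\tau=e^{-2\sqrt n}$ in case (N). Let $Z\sim N(0,I_p)$ be independent of $Y$, and set
$$R=ng+\tau Z,\qquad\tilde g=R/n.$$
This perturbation is used only in the proof. We have $\|\mathbb Eg\|_\infty=O(n^{-1/2})=o(\lambda)$. By Bernstein's inequality, with probability tending to one,
$$\|g\|_\infty\le\lambda/4,\qquad\|\tilde g\|_\infty\le\lambda/4,\qquad\|\tilde g-g\|_\infty\le\tau.\tag{6}$$

For an admissible pair write $a=D_{\beta_*}^{-1}w$. Let $\beta,\beta'\in\Theta(C)$, $\|\gamma\|_\infty\le C$ and $\|\gamma\|_2^2\le Cs\ell$. A Taylor expansion around $X\beta_*$ gives
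$$\begin{aligned}a^T\{\mu(X\beta+\gamma)-\mu(X\beta')\}&=w^TD_{\beta_*}\{X(\beta-\beta')+\gamma\}+O(\|a\|_\infty s\ell)\\&=\Delta+o(1).\end{aligned}\tag{7}$$
The last step uses $\|X^TD_{\beta_*}w\|_\infty\|\beta-\beta'\|_1=O(s\ell/\sqrt n)$.

**Lemma 1.** Assume Conditions 1 and 2 and $s\ell=o(\sqrt n)$, and fix $C_1$. Conditionally on $R_I=y$, the law of
$$a^T\{Y-\mu(X\beta')\}-\Delta$$
tends to $N(0,1)$ in Kolmogorov distance. The convergence is uniform over:

- deterministic admissible pairs and $\beta'\in\Theta(C_0)$;
- sets $I$ with $|I|\le C_0s$, and attainable $y$ with $\|y\|_\infty\le n\lambda$;
- offsets with $\|\gamma\|_\infty\le C_1$ and $\|\gamma\|_2^2\le C_1s\ell$.

*Proof.* Put $d=|I|$, and identify $\mathbb R^I$ with the vectors supported on $I$.

*Tilting.* The convex function $\vartheta\mapsto\log\mathbb Ee^{\vartheta^T(R_I-y)}$ has gradient of norm at most $Cn\sqrt s\lambda$ at zero. Its Hessian is at least $cn$ times the identity on $\{\|\vartheta\|_1\le1\}$. As $s\lambda\to0$, it has a minimizer with $\|\vartheta\|_2\le C\sqrt s\lambda$.

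Tilt the law of $(Y,Z)$ by $e^{\vartheta^TR_I}$. This leaves the conditional law given $R_I$ unchanged. After tilting, $\mathbb ER_I=y$, and the $Y_i$ are independent with natural parameters $\eta^\circ=X(\beta_0+\vartheta)+\gamma$. By (7), it suffices to treat $T^\circ=a^T\{Y-\mu(\eta^\circ)\}$.

Let $\chi_i$ be the characteristic function of $Y_i-\mu(\eta_i^\circ)$. Fourier inversion gives
$$\mathbb E(e^{{\rm i}tT^\circ}\mid R_I=y)=\frac{N(t)}{N(0)},\qquad N(t)=\int_\Omega\prod_i\chi_i(ta_i+x_i^T\xi)\,e^{-\tau^2\|\xi\|_2^2/2}\,d\xi .$$
Here $\Omega=[-Q,Q]^I$ in case (L) and $\Omega=\mathbb R^I$ in case (N). Put $V=\operatorname{diag}\{\mu'(\eta^\circ)\}$, $H=X_I^TVX_I$ and $N_0=(2\pi)^{d/2}(\det H)^{-1/2}$. The eigenvalues of $H$ lie in $[cn,Cn]$. We show that, for each fixed $t$,
$$N(t)=N_0\{e^{-t^2/2}+o(1)\}.\tag{8}$$

*Small frequencies.* Let $\|\xi\|_2\le r:=\sqrt s\lambda$. Then $\max_i|ta_i+x_i^T\xi|=o(1)$, and we may use
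$$\log\chi_i(u)=-\tfrac12\mu'(\eta_i^\circ)u^2-\tfrac{\rm i}6\mu''(\eta_i^\circ)u^3+O(u^4).$$
Since $\|\eta^\circ-X\beta_*\|_2^2+\|X\xi\|_2^2\le Cs\ell$, we have
$$|a^TVa-1|\le C\|a\|_\infty\sqrt{s\ell},\qquad|a^TVX\xi|\le C_*\sqrt\ell\|\xi\|_1+C\|a\|_\infty s\ell.$$
Both bounds are $o(1)$. The cubic and quartic terms involving $a$ total $O(\|a\|_\infty s\ell)$. By (3), $\sum_i(x_i^T\xi)^4\le Knr^4=o(1)$. Uniformly in this region, the integrand is therefore
$$\exp\{-\tfrac12t^2-\tfrac12\xi^TH\xi-\tfrac{\rm i}6F(\xi)+o(1)\},\qquad F(\xi)=\sum_i\mu''(\eta_i^\circ)(x_i^T\xi)^3.$$

The polynomial $F$ is real and odd. By (3) and Cauchy–Schwarz, $\|\nabla F(\xi)\|_2\le Cn\|\xi\|_2^2$. For $\xi\sim N(0,H^{-1})$, the Gaussian Poincaré inequality gives $\mathbb EF(\xi)^2\le Cd^2/n\to0$. Also $\mathbb P(\|\xi\|_2>r)\le Cd/(nr^2)=O(1/\ell)$. This region thus contributes the right side of (8).

*Large frequencies.* In all three families, $|\chi_i(u)|\le\exp\{-2\mu'(\eta_i^\circ)\sin^2(u/2)\}$. We also have
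$$\sin^2\{(u+u')/2\}\ge\tfrac12\sin^2(u/2)-\tfrac14u'^2.$$
So on $[-Q,Q]^I$ the integrand has modulus at most $C_t\exp\{-cn\min(1,\|\xi\|_2^2)\}$. The integral over $\|\xi\|_2>r$ is bounded by
$$C_t(C/n)^{d/2}e^{-cnr^2/2}+C_t(2Q)^de^{-cn}+(4\pi/\tau^2)^{d/2}e^{-\tau^2Q^2/4}.\tag{9}$$
The last term covers the outside of the cube and occurs only in case (N).

Now $N_0\ge(c/n)^{d/2}$, $nr^2/d\to\infty$ and $d\log(nQ)=o(n)$. In case (N), $\tau Q=e^{\sqrt n}$. Each term of (9) is therefore $o(N_0)$, proving (8). Lévy's continuity theorem, applied along arbitrary sequences of the allowed parameters, completes the proof. ∎

Let $J=J(\tilde g)$, $\mathcal F=\sigma(J,\tilde g_J)$ and $\mathcal E=\{\|\tilde g_J\|_\infty\le\lambda/4\}\in\mathcal F$. On $\mathcal E$ put $\tilde\beta=\beta^J(\tilde g)$, which is $\mathcal F$-measurable.

**Lemma 2.** Under the conditions of Theorem 1, with probability tending to one, $\mathcal E$ holds and $[\tilde\beta]=\bar\beta$.

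*Proof.* Work on (6). In case (L) we have $\tilde\beta=\hat\beta$, so consider case (N). Put $h=e^{-\sqrt n}$ and
$$v=\hat\beta+g-\nabla B(\hat\beta),\qquad\tilde v=\tilde\beta+\tilde g-\nabla B(\tilde\beta).$$
By the KKT conditions, $\hat\beta=\operatorname{soft}(v)$ and $\tilde\beta=\operatorname{soft}(\tilde v)$, where $\operatorname{soft}$ denotes soft thresholding at $\lambda$. Strong convexity on the union of the supports gives $\|\tilde\beta-\hat\beta\|_2\le C\sqrt s\tau$. Then (4) gives $\|\tilde v-v\|_\infty\le\tau':=C\sqrt s\tau$.

If $[\tilde\beta]\ne[\hat\beta]$, some $\tilde v_j$ lies within $\tau'$ of the grid $\{\pm(\lambda+kh):k=0,1,\dots\}$. Such a $j$ belongs to $J$, since $|\tilde v_j|\le3\lambda/4$ elsewhere.

Fix $I$ with $d=|I|\le C_0s$. On $\{J=I\}$, the vector $\tilde v_I$ then lies in a deterministic subset of $\{u\in\mathbb R^I:\operatorname{soft}(u)\in\mathcal N\}$ of volume at most $C^d\tau'/h$. Moreover, $\tilde g_I$ is the image of $\tilde v_I$ under
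$$u\mapsto u-\operatorname{soft}(u)+\nabla_IB(\operatorname{soft}(u)),$$
which is $C$-Lipschitz there. Hence $\tilde g_I$ also lies in a deterministic set of volume at most $C^d\tau'/h$.

The bounds on $|\chi_i|$ used for (9) show that the characteristic function of $R_I$ has $L^1$ norm at most one for large $n$. So $\tilde g_I$ has density at most $n^d$. Summing over $I$, the probability of disagreement on (6) is at most
$$(Cnp)^{C_0s}\,\tau'/h=\exp\{-\sqrt n+O(s\ell)\}\to0.\qquad∎$$

**Proof of Theorem 1.** On $\mathcal E$, apply the rule to $[\tilde\beta]$. Define $\tilde T$ and $\tilde\Delta$ from the resulting pair, using the residuals $Y-\mu(X\tilde\beta)$.

By property 2 of Proposition 1, on $\{J=I\}$ the law of $Y$ given $\mathcal F$ is its law given $R_I$. Lemma 1 therefore gives a deterministic $\delta_n\to0$ such that
$$\sup_z|\mathbb P(\tilde T-\tilde\Delta\le z\mid\mathcal F)-\Phi(z)|\le\delta_n\tag{10}$$
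whenever $\mathcal E$ holds and the pair is admissible.

By Lemma 2, with probability tending to one this is also the pair chosen from $\bar\beta$. On that event and (6), $|T-\tilde T|=o(1)$ uniformly over admissible pairs, by (7).

(a) Let $z(\cdot)$ be any function. Let $\varsigma(\cdot)$ take values in $[-1,1]$ and vanish where the rule is not admissible. The preceding facts give
$$\mathbb E\big[\varsigma(\bar\beta)\big(\mathbf 1\{T-\Delta\le z(\bar\beta)\}-\Phi(z(\bar\beta))\big)\big]=o(1),$$
uniformly in $z$, $\varsigma$ and the rule. Since $\bar\beta$ takes countably many values, optimizing over $z$ and $\varsigma$ proves (a).

(b) Condition on $\mathcal F$, with $J=I$ and $R_I=y$, and fix an admissible pair. Let $\mathbb P_u$ be the law of $Y$ given $R_I=y$ when the offset is $\gamma=ua$. Then
$$\frac{d\mathbb P_u}{d\mathbb P_0}=\frac{e^{u\tilde T}}{\Lambda(u)},\qquad\Lambda(u)=\mathbb E_0e^{u\tilde T}.$$
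This offset has $\Delta=u$. By Lemma 1, $\tilde T-u$ is asymptotically $N(0,1)$ under $\mathbb P_u$, uniformly for $0\le u\le C\sqrt{s\ell}$. With $\mathcal A=\{u<\tilde T\le u+1\}$,
$$\frac{\Lambda(u+1)}{\Lambda(u)}=\frac{\mathbb E_u(e^{\tilde T}\mathbf 1_{\mathcal A})}{\mathbb P_{u+1}(\mathcal A)}=e^{u+1/2}\{1+o(1)\}.$$
Thus $\log\Lambda(k)=k^2/2+k\,o(1)$ for integers $k$ in this range. Chernoff's bound with $k=\lfloor x\rfloor$ gives
$$\mathbb P_0(\tilde T>x)\le\exp\{-x^2/2+1/2+x\,o(1)\}.$$

For large $n$ it follows that $\mathbb P_0(\tilde T>z+\delta/2)\le1-\Phi(z)$ whenever $z_0(\delta)\le z\le C\sqrt{s\ell}$, for a constant $z_0(\delta)$. For $0\le z\le z_0(\delta)$, the same inequality follows from (10). It also holds for $-\tilde T$. Take $z=z_{\alpha/(2M)}=O(\sqrt{s\ell})$, apply a union bound, and return from $\tilde T$ to $T$. ∎

**Proof of Corollaries 1 and 2.** By Proposition 1, with probability tending to one each Lasso fit is $O(s)$-sparse and has $\ell_2$ error $O(\sqrt s\lambda)$. So both $\bar\beta$ and the auxiliary estimate lie in $\Theta(C_*)$ for a suitable $C_*$. By (2), the pairs are admissible with probability tending to one if $\epsilon_n\to0$ slowly enough. The set $\hat S$ is a function of $\bar\beta$. Apply Theorem 1, conditionally on the auxiliary sample where there is one. ∎

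### 6.3 Proofs for Section 3.3

**Proof of Theorem 2.** Let $J=J(g)$ and $\mathcal F=\sigma(J,g_J)$. Put $\beta^\dagger=\beta^J(g)$ if $\|g_J\|_\infty\le\lambda/4$, and $\beta^\dagger=0$ otherwise. Then $\mathbb P(\beta^\dagger=\hat\beta)\to1$.

By property 2, given $\mathcal F$ the vector $P_J^\perp\varepsilon$ is standard Gaussian on a space of dimension $n-|J|$. In particular,
$$\mathbb E\|P_J\varepsilon\|_2^2=n-\mathbb E(n-|J|)=\mathbb E|J|.$$
Take an independent copy $\varepsilon'$ of $\varepsilon$ and set $\varepsilon^*=P_J^\perp\varepsilon+P_J\varepsilon'$. This vector is standard Gaussian and independent of $\mathcal F$, and $\mathbb E\|\varepsilon-\varepsilon^*\|_2^2\le2C_0s$.

The difference $\varepsilon-\varepsilon^*$ lies in the span of $X_J$. Every $w$ in the supremum satisfies
$$\|P_Jw\|_2^2\le K\|X_J^Tw\|_2^2/n\le KC_0s\lambda_{\rm sq}^2.$$
Cauchy–Schwarz gives the stated bound. If $U=\hat S\supseteq S_0$, then $T=w^T\varepsilon$. Replacing $\hat\beta$ by $\beta^\dagger$ and $\varepsilon$ by $\varepsilon^*$ yields an exactly standard normal variable. ∎

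**Proof of Theorem 3.** For a sign vector $\sigma$ with support $S$ and $|S|\le q$, put
$$F_\sigma=\{r:X_S^Tr=n\lambda\sigma_S,\ \|X^Tr\|_\infty\le n\lambda\}.$$
By the KKT conditions, $\operatorname{sgn}\hat\beta=\sigma$ exactly when $Y$ lies in the cell
$$\mathcal C_\sigma=\{X_Sv+r:\ \sigma_jv_j>0\text{ for }j\in S,\ r\in F_\sigma\}.$$
Since $P_Sr$ is constant on $F_\sigma$, the cell is the orthogonal product of a translated cone in the span of $X_S$ and the polyhedron $P_S^\perp F_\sigma$. On the cell, $\hat\beta$ is a one-to-one function of $P_SY$. Given $\hat\beta$, the vector $P_S^\perp Y$ is therefore a Gaussian restricted to $P_S^\perp F_\sigma$.

Let $|S|<q$. For $k\notin S$, let $\sigma'$ extend $\sigma$ by either sign at $k$. Define the wall
$$\mathcal W_{\sigma',k}=\{X_Sv+r:\ \sigma_jv_j>0\text{ for }j\in S,\ r\in F_{\sigma'}\}.$$
It lies in a hyperplane with normal $P_S^\perp X_k$. Let $A_{\sigma',k}$ be the surface integral of the density of $Y$ over it.

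The cell $\mathcal C_{\sigma'}$ is the half-cylinder $\{y+t\sigma'_kX_k:y\in\mathcal W_{\sigma',k},\ t>0\}$. Integrating the derivative of the Gaussian density along its rays gives the identity
$$\|P_S^\perp X_k\|_2\,A_{\sigma',k}=\mathbb E\big[\mathbf 1\{Y\in\mathcal C_{\sigma'}\}\,\sigma_k'X_k^T\varepsilon\big].\tag{11}$$

For a Borel set $E$, Stein's equation $\psi'(x)-x\psi(x)=\mathbf 1_E(x)-\int_Ed\Phi$ has a Lipschitz solution with $\|\psi\|_\infty\le\sqrt{\pi/2}$ (Chen, Goldstein and Shao, 2011, Lemma 2.4).

Condition on $\hat\beta$, with $\operatorname{sgn}\hat\beta=\sigma$. Then $w$ is fixed and orthogonal to $X_S$. Apply the divergence theorem on $P_S^\perp F_\sigma$ to $\psi(w^T\varepsilon)w$ times the Gaussian density. Taking the supremum over $E$ gives
$$d_{\rm TV}\big(\mathcal L(w^T\varepsilon\mid\hat\beta),N(0,1)\big)\le\sqrt{\frac\pi2}\sum_{k,\sigma'}\frac{|X_k^Tw|}{\|P_S^\perp X_k\|_2}\,\frac{A_{\sigma',k}}{\mathbb P(Y\in\mathcal C_\sigma)}.$$

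Insert (2) and (11), and average over $\{|\hat S|<q\}$. Each pair $(\sigma',k)$ occurs at most once, and every term (11) is nonnegative. The average is thus at most
$$\sqrt{\frac\pi2}\,\frac{\lambda_{\rm sq}}{\sqrt n\rho_q^2}\,\mathbb E\big[\mathbf 1\{|\hat S|\le q\}\operatorname{sgn}(\hat\beta)^TX^T\varepsilon\big].$$
The last expectation is at most $q\,\mathbb E\|X^T\varepsilon\|_\infty\le q\sqrt{2n\log(2p)}$. ∎

### 6.4 Proofs for Section 4

**Proof of Proposition 2.** Let $n$ run through powers of two. In each example, the vectors denoted by $u$ or $e$ are distinct columns of a Hadamard matrix, scaled to unit length.

The design will have full column rank, and $f$ will lie outside its span. The objective in Step 3 is then strictly convex. By the KKT conditions, if $P_U^\perp f/\|P_U^\perp f\|_2$ satisfies (2), it equals $w$.

(a) Let $q=\lfloor n^{1/4}\rfloor$ and $\delta=1/n$. Take $X_1=\sqrt nu_1$, $X_2=\sqrt nu_2$ and
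$$X_{2+k}=\sqrt n\{\tfrac35(u_1+u_2)+\tfrac12u_3+\delta e_k\},\qquad k=1,\dots,q.$$
Let $\beta_0=(1,1,0,\dots,0)$ and $f=-u_3$. Write $\nu_j=u_j^T\varepsilon/\sqrt n$ and $\zeta_k=e_k^T\varepsilon/\sqrt n$, and let $\hat k$ maximize $\zeta_k$.

Consider the vector supported on $\{1,2,2+\hat k\}$ with
$$\beta_{2+\hat k}=t:=\frac{\lambda/5+\nu_3/2+\delta\zeta_{\hat k}}{1/4+\delta^2},\qquad\beta_j=1+\nu_j-\lambda-\tfrac35t\quad(j=1,2).$$
Here $t=\{4/5+o_P(1)\}\lambda$, so all three coefficients are positive with probability tending to one. They satisfy the KKT equalities. For $k\ne\hat k$,
$$X_{2+k}^T(Y-X\beta)/n=\lambda-\delta(\zeta_{\hat k}-\zeta_k-\delta t).$$
The two largest of $q$ independent standard normal variables are within $x$ of each other with probability at most $qx$. Since $q\sqrt n\delta\lambda\to0$, all these correlations lie in $(-\lambda,\lambda)$ with probability tending to one. The vector is then $\hat\beta$, and it lies in $\Theta(C)$.

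The original direction is deterministic, so the original statistic is $w^T\varepsilon+O_P(\ell/\sqrt n)$. The modified direction is
$$w=(e_{\hat k}-2\delta u_3)/\sqrt{1+4\delta^2},$$
which satisfies (2) because $\delta\le\lambda_{\rm sq}$. Hence the modified statistic is $\max_ke_k^T\varepsilon+o_P(1)$, which tends to infinity.

(b) Take $s$ even, with $s\lambda_{\rm sq}\to\kappa$. For each $k\le s/2$ use the three columns
$$\sqrt nu_{k1},\qquad\sqrt nu_{k2},\qquad\tfrac12\sqrt n(u_{k1}+u_{k2}+u_{k3}),$$
with true coefficients $(1,1,0)$. The matrix $X^TX/n$ has identical nonsingular diagonal blocks, so Condition 1 holds and the Lasso separates over blocks.

Put $\zeta_k=u_{k3}^T\varepsilon$. With probability tending to one, $|u_{kj}^T\varepsilon|\le\sqrt n\lambda$ for all $k,j$. On this event, the KKT conditions show that the first two fitted coefficients in each block are positive and the third is $2\max(\zeta_k,0)/\sqrt n$.

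Take $f=u_0-\lambda_{\rm sq}\sum_ku_{k3}$. Then
$$P_{\hat S}^\perp f=u_0-\lambda_{\rm sq}\sum_{k:\zeta_k\le0}u_{k3}.$$
Its norm tends to one, and its normalization satisfies (2). Therefore
$$T=\{1+o_P(1)\}\Big\{u_0^T\varepsilon+\lambda_{\rm sq}\sum_{k\le s/2}\max(-\zeta_k,0)\Big\}.$$
The law of large numbers gives the claim.

(c) Take $X_j=\sqrt nu_j$ for $j\le s$, and $f=u_0+\lambda_{\rm sq}\sum_ju_j$. For $U=\emptyset$ we have $w=f/\|f\|_2$, and $\|f\|_2\to1$.

If all coefficients equal $\lambda/2$, then $\hat\beta=0$ with probability tending to one. Both statistics then equal $w^T\varepsilon+s\sqrt n\lambda\lambda_{\rm sq}/(2\|f\|_2)$.

If all coefficients equal one, then with probability tending to one $u_j^T(Y-X\hat\beta)=\sqrt n\lambda$ for all $j\le s$. The original statistic is then $(u_0^T\varepsilon+s\sqrt n\lambda\lambda_{\rm sq})/\|f\|_2$. ∎

## A Appendix

### A.1 The design conditions for random matrices

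**Lemma 3.** Let the rows be independent copies of $x$, where $\|x\|_\infty\le K'$ and $\|x^T\xi\|_{\psi_2}\le K'\|\xi\|_2$ for all $\xi$. Let $1\le Q\le e^{3\sqrt n}$, and suppose
$$\mathbb E\sin^2(x^T\xi/2)\ge\min(1,\|\xi\|_2^2)/K'\qquad\text{for }\|\xi\|_\infty\le Q.\tag{12}$$
If $m\ell=o(\sqrt n)$, then with probability tending to one, (3) and the eigenvalue bounds in Condition 1 hold for some $K=K(K')$.

*Proof.* For a unit vector $\xi$, the independent variables $|x_i^T\xi|$ are stochastically dominated by $C(1+|Z_i|)$, with $Z_i$ standard normal. Gaussian concentration gives $\|X\xi\|_4\le Cn^{1/4}$, except with probability $e^{-\sqrt n/2}$. A union bound over $1/2$-nets for all supports, of total size at most $(5p)^m=e^{o(\sqrt n)}$, proves the fourth moment bound.

Letting $\xi\to0$ in (12) bounds the smallest eigenvalue of $\mathbb Exx^T$ from below. Bernstein's inequality on $1/4$-nets then gives the sample eigenvalue bounds.

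Since $\sin^2(u/2)\ge u^2/4-u^4/48$, these facts give the second inequality in (3) for $\|\xi\|_2\le c_0$, with $c_0$ a small constant. For the remaining $\xi$, use a grid of mesh $1/n$. It has at most $(3pQn)^m=e^{o(n)}$ points and causes an error of $O(m/n)$. Hoeffding's inequality and (12) finish the proof. ∎

For independent entries uniform on $\{-1,0,1\}$ and $\|\xi\|_\infty\le\pi$,
$$|\mathbb E\cos(x^T\xi)|=\prod_j|1+2\cos\xi_j|/3\le e^{-c\|\xi\|_2^2}.$$
So (12) holds with $Q=\pi$.

If instead the unit projections of $x$ have uniformly bounded densities, then for every $\xi\ne0$, $L\ge1$ and $\delta\in(0,1)$,
$$\mathbb P\big\{\operatorname{dist}(x^T\xi,2\pi\mathbb Z)\le\delta\min(1,\|\xi\|_2)\big\}\le C/L^2+CL\delta .$$
The first term bounds $\mathbb P(|x^T\xi|>L\|\xi\|_2)$, and the second uses the density bound on the remaining intervals. Taking $L$ large and then $\delta$ small proves (12) for every $Q$.
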